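# Sharp robustness limits of the volumetric controllability score for acyclic Laplacian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamada and Sato proved that the volumetric controllability score (VCS) and the average-energy controllability score (AECS) are robust, with constants that depend on the reference matrix. They also proposed the norm of the score response to a weakened edge as a measure of edge importance. We determine how far the dependence on the reference can be removed in their row-Laplacian model with leakage. On acyclic networks with $n$ nodes, the VCS satisfies a node-wise relative robustness bound with constant $70n^2$, for all nonnegative weights and all positive leakages. This order is optimal: for every large $n$, we construct an acyclic network with widely separated weights in which weakening one edge by a fraction $O(n^{-3})$ changes at least $n/5$ scores by at least twice the average score. Hence the worst-case VCS edge importance in this class is $\Theta(n^{5/2})$. Examples with at most five nodes show that no bound depending only on $n$ remains if cycles are allowed, if the AECS replaces the VCS, or if the dynamics have a fixed diagonal.

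## I. Introduction

A centrality computed from estimated weights is useful only if it tolerates the estimation error. Segarra and Ribeiro [3] expressed this requirement as a Lipschitz bound with one constant for all weights on a graph. Such a bound tells the user how accurate the weights must be before they are measured.

Controllability scores [2] are centralities for network dynamics $\dot x=Ax$. They divide a unit input budget among the nodes so as to optimize the determinant (VCS) or the inverse trace (AECS) of the controllability Gramian. Yamada and Sato [1] proved a robustness bound for both scores at every Hurwitz matrix $A$. They also characterized the first-order response $d$ to the weakening of an edge and proposed $\|d\|_2$ as the importance of that edge.

Their constant comes from a neighborhood of $A$, and its size is left open. Their main numerical example is an acyclic Laplacian network close to the stability boundary, where one might expect large responses. Nevertheless, every reported edge importance is below $0.1$ [1, Table I]. We ask whether such networks admit a constant independent of the reference, and how small it can be. Our contributions are the following.

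1. For acyclic row-Laplacian networks with positive leakage, we bound the change of each VCS component by $70n^2$ times a relative graph distance. No condition number or stability margin appears.

2. We give a matching construction for large $n$, with in-degree at most two and widely separated weights. In this class, the best node-wise constant is therefore $\Theta(n^2)$ and the worst-case edge importance is $\Theta(n^{5/2})$.

3. We show that edge importance is unbounded at fixed $n$ when any one of the three hypotheses (acyclic graph, volumetric criterion, Laplacian dynamics) is dropped.

To our knowledge, neither an upper bound uniform in the weights and leakage nor a lower bound growing with $n$ was known for this model.

Section II fixes the setting. Sections III, IV, and V present contributions 1), 2), and 3), and Section VI concludes. Appendices A–D contain the longer proofs.

*Notation:* We write $e_i$ for a coordinate vector, $E_{rs}=e_re_s^\top$, $\mathbf 1$ for the all-ones vector, and $\Delta$ for the probability simplex. For vectors, $\|\cdot\|_\nu$ is the $\ell_\nu$ norm, and absolute values and inequalities are entrywise. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$ are the spectral and Frobenius norms, and $*$ is the conjugate transpose. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute, and $n\ge2$.

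## II. Preliminaries and problem formulation

This section recalls the results that we use from [1] and defines the class of networks.

### A. Scores and response vectors

For a Hurwitz $A\in\mathbb R^{n\times n}$, let
$$\mathcal S(X)=\int_0^\infty e^{At}Xe^{A^\top t}\,dt ,$$
the unique solution $Y$ of $AY+YA^\top+X=0$. Put $W_i=\mathcal S(e_ie_i^\top)$ and $Q(z)=\sum_i z_iW_i$. The VCS $p^{\rm V}(A)$ minimizes $-\log\det Q(p)$, and the AECS $p^{\rm A}(A)$ minimizes $\operatorname{tr}Q(p)^{-1}$, over $X_A=\{p\in\Delta:Q(p)\succ0\}$. Both exist and are unique [2].

At $p\in X_A$, write $W=Q(p)$, $R=W^{-1}$, $\Lambda=\operatorname{diag}(p)$, and
$$\|z\|_H=\|R^{1/2}Q(z)R^{1/2}\|_{\rm F}.$$
Thus $\|z\|_H^2$ is the Hessian form of the VCS objective. We use two facts.

**(F1)** [1, Lem. 2] Both scores are locally Lipschitz on the set of Hurwitz matrices.

**(F2)** [1, Thm. 2 and Lem. 3] Along $A+\theta D$, both scores have a right derivative $d$ at $\theta=0$. For the VCS, $d$ minimizes $\frac12\|z\|_H^2+\rho^\top z$ over a closed convex cone, where $p=p^{\rm V}(A)$ and
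$$\rho^\top z=\operatorname{tr}\bigl(RY(p)RQ(z)\bigr)-\operatorname{tr}\bigl(RY(z)\bigr),\qquad Y(z)=\mathcal S\bigl(DQ(z)+Q(z)D^\top\bigr).\tag{1}$$

In particular, the change of a score along a segment of Hurwitz matrices is the integral of its right derivative.

### B. Acyclic Laplacian networks and relative distance

Let $w_{rs}\ge0$ be the weight of the edge $s\to r$, and let $\alpha>0$ be the leakage. The row-Laplacian model [1, Ex. 2] is
$$A_{rs}=w_{rs}\quad(r\ne s),\qquad A_{rr}=-a_r,\qquad a_r=\alpha+\ell_r,\qquad \ell_r=\sum_{s\neq r} w_{rs}.$$
Let $\mathcal A_n$ be the set of these matrices with $w_{rs}=0$ for $s\ge r$. Every acyclic network has this form after its nodes are numbered in topological order.

Weakening $s\to r$ by the fraction $\theta$ gives $A+\theta w_{rs}(E_{rr}-E_{rs})$. The corresponding derivative $d$ is the *response* of the edge, and $\|d\|_2$ is its *importance*.

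Both scores are unchanged when $A$ is multiplied by a positive number. A reference-independent bound therefore needs a scale-free distance. For $A,\widetilde A\in\mathcal A_n$ with the same leakage, we use
$$d_{\rm rel}(A,\widetilde A)=\sum_{s<r}\frac{|w_{rs}-\widetilde w_{rs}|}{\min\{a_r,\widetilde a_r\}}.$$
It remains finite when edges are inserted or deleted.

## III. Reference-independent robustness

In this section, we bound the VCS response uniformly on $\mathcal A_n$. Lemma 1 bounds the quadratic term in (F2) from below, and Lemma 2 bounds the linear term from above.

**Lemma 1 (Curvature bound).** *For $A\in\mathcal A_n$, $p\in X_A$, and $z\in\mathbb R^n$,*
$$\|z\|_\infty\le2\|z\|_H .$$

*Proof:* See Appendix A. ∎

The curvature bounds of [1, Lem. 1] and [7, Lem. 6] apply to more general systems, but their constants depend on the Gramians. The constant in Lemma 1 does not even depend on $n$.

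The linear term is harder to control, because a small relative change of a weight can change a nearly singular Gramian greatly in the metric $R$. We identify the large part of this change with a change of state coordinates, which does not affect the VCS (cf. [8, Prop. 1]), and estimate the remainder.

**Lemma 2 (Gradient derivative bound).** *Let $A\in\mathcal A_n$, $p=p^{\rm V}(A)$, and $D=\pm a_r(E_{rr}-E_{rs})$ with $s<r$. Then*
$$|\rho^\top z|\le35n^2\|z\|_H\qquad(z\in\mathbb R^n).$$

*Proof:* See Appendix B. ∎

**Theorem 1 (Reference-independent robustness).** *For $A\in\mathcal A_n$, the VCS response of each edge $s\to r$ satisfies*
$$\|d\|_\infty\le70n^2\,\frac{w_{rs}}{a_r}\le70n^2.\tag{2}$$
*For $A,\widetilde A\in\mathcal A_n$ with the same leakage,*
$$\|p^{\rm V}(A)-p^{\rm V}(\widetilde A)\|_\infty\le70n^2\,d_{\rm rel}(A,\widetilde A).\tag{3}$$

*Proof:* Take $D$ as in Lemma 2. Since $d$ is a minimizer over a cone, it is optimal along its own ray. Hence
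$$\|d\|_H^2=-\rho^\top d\le35n^2\|d\|_H ,$$
and Lemma 1 gives $\|d\|_\infty\le70n^2$. Scaling the direction by $w_{rs}/a_r$ proves (2).

For (3), pass from $A$ to $\widetilde A$ one weight at a time, making all increases before all decreases. Every intermediate matrix lies in $\mathcal A_n$, and its $r$th diagonal entry has modulus at least $\min\{a_r,\widetilde a_r\}$. Each score therefore changes at rate at most $70n^2/\min\{a_r,\widetilde a_r\}$ per unit change of $w_{rs}$. Integration gives (3). ∎

Weakening one edge by $\theta\le1/2$ gives $d_{\rm rel}\le2\theta$. A relative error $o(n^{-3})$ in one weight thus changes every score by $o(1/n)$, however small the leakage is.

**Remark 1 (Relation to entrywise perturbation theory).** Relative bounds free of condition numbers are known for stationary distributions [4] and for inverses of diagonally dominant M-matrices [5]. Entrywise bounds for M-matrix Sylvester equations appear in [6]. These results motivate (3), but they concern individual entries and do not control the maximizer of a determinant. They also allow cycles, whereas (2) fails on a two-node cycle (Section V).

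## IV. A matching lower bound

In this section, we show that a relative error of order $n^{-3}$ in one weight can move a constant fraction of the total score.

### A. Construction

Let $n\geq 51$, and let $m$ be the largest even integer with $8m+3\le n$. The network has five kinds of nodes.

- The *hub* $u_0=u_0'$ has no incoming edge.
- Each of $n-7m-3\ge m$ *leaves* has one incoming edge, from the hub.
- Two *chains* $u_0\to u_1\to\dots\to u_m$ and $u_0'\to u_1'\to\dots\to u_m'$ start at the hub.
- Each of two *mixers* $g_0,g_1$ has incoming edges of equal weight from $u_m$ and $u_m'$. The mixers have level $m$.
- Each level $i=1,\dots,m$ has five *probes*. A probe has one incoming edge, from $g_0$ if $i$ is even and from $g_1$ if $i$ is odd.

The graph is acyclic. To assign weights, list the nodes other than the hub in the order
$$\text{leaves};\quad u_1,u_1',\text{ probes of level }1;\quad\dots;\quad u_m,u_m',\text{ probes of level }m;\quad g_0,g_1,$$
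and give the $j$th node total incoming weight $M^j$. Fix any $\alpha>0$. Let $A_M(\theta)$ be the system matrix after the edge $u_m\to g_0$ is weakened by $\theta\in[0,1/6]$.

Call $g_0$ and the even-level probes *biased*. Set $\lambda_k=\lambda:=(1-\theta)/(2-\theta)$ for biased nodes $k$, and $\lambda_k=1/2$ for $g_1$ and the odd-level probes. For $q\in\mathbb R^n$, denote its entries at $u_i,u_i'$ by $\sigma_i,\sigma_i'$, and define
$$y_k(q)=\begin{cases}\sigma_0,&k\text{ the hub},\\ q_k+\sigma_0,&k\text{ a leaf},\\ \sigma_{i-1}+\sigma_i,&k=u_i,\ i\ge1,\\ \sigma'_{i-1}+\sigma'_i,&k=u_i',\ i\ge1,\\ q_k+\lambda_k^2\sigma_i+(1-\lambda_k)^2\sigma_i',&k\text{ a probe or mixer of level }i.\end{cases}\tag{4}$$

**Lemma 3 (Limiting allocation problem).** *For fixed $n$, $\alpha$, and $\theta$, the vector $n\,p^{\rm V}(A_M(\theta))$ converges as $M\to\infty$ to the unique maximizer over $q\ge0$ of*
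$$\Phi_\theta(q)=\sum_k\log y_k(q)-\mathbf 1^\top q .$$

*Proof:* See Appendix C. ∎

Two effects combine in (4). First, each probe is coupled to the chain level that matches its own time scale. One edge thereby exerts a force of order $m\theta$ along an allocation change that alternates in sign along the chains. Second, at $\theta=0$ this change affects only the first factor of each chain. The large allocation of the hub reduces the curvature of these factors to order $m^{-2}$.

### B. Worst-case response

**Theorem 2 (Sensitivity to one edge).** *For every sufficiently large $n$ and every $\alpha>0$, there are a network in $\mathcal A_n$ with leakage $\alpha$ and in-degree at most two, an edge, and a fraction $0<\theta\le12000\,n^{-3}$ with the following property. Weakening the edge by $\theta$ changes the VCS of at least $n/5$ nodes by at least $2/n$ each.*

*Proof:* We analyze $\Phi_\theta$ in three steps.

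*Step 1: The maximizer is supported on the hub and the chains.* Maximize $\Phi_\theta$ with all other coordinates fixed at zero. Complementary slackness gives
$$q_j=\sum_k\frac{q_j\,\partial_jy_k}{y_k}$$
for the hub and chain coordinates. Each leaf contributes $1$ to this sum for the hub. Each probe or mixer of level $i$ contributes a total of $1$ to the sums for $u_i$ and $u_i'$. Four chain factors contain $\sigma_i$ or $\sigma_i'$ (two if $i=m$), and each contributes at most $1$. Hence
$$\sigma_0\ge m,\qquad5\le\sigma_i+\sigma_i'\le9\quad(1\le i\le m).\tag{5}$$

Since $5/11\le\lambda_k\le1/2$, we get $1<y_k<3$ for probes and mixers. Also $y_k>1$ for leaves. The coordinate $q_k$ of such a node occurs only in $y_k$, so $\partial_k\Phi_\theta=1/y_k-1<0$. By concavity, the restricted maximizer is the global maximizer.

Let $q$ be the maximizer at $\theta=0$, and let $\widetilde q$ be the maximizer at $\theta=22/m^3$. Uniqueness, symmetry, and (5) give $\sigma_i=\sigma_i'\ge5/2$ for $1\le i\le m$.

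*Step 2: Some chain coordinate of $\widetilde q$ is zero.* Suppose that all are positive. Then the derivative of $\Phi_\theta$ at $\widetilde q$ vanishes in the direction
$$\delta\sigma_i=(-1)^{i+1},\qquad\delta\sigma_i'=(-1)^i\qquad(1\le i\le m).$$
This direction preserves $\mathbf 1^\top q$ and all factors except those of $u_1$, $u_1'$, and the biased nodes. There are $5m/2+1$ biased nodes, all of even level. Each of their factors increases at rate $1-2\lambda\ge\theta/2$. By (5), the derivative is
$$\frac1{\widetilde\sigma_0+\widetilde\sigma_1}-\frac1{\widetilde\sigma_0+\widetilde\sigma_1'}+\sum_{k\text{ biased}}\frac{1-2\lambda}{y_k(\widetilde q)}\ \ge\ -\frac9{m^2}+\frac{5m\theta}{12}\ >\ 0,$$
a contradiction.

*Step 3: All chain coordinates move by almost the same amount.* At both $q$ and $\widetilde q$, the difference $\Phi_\theta-\Phi_0$ is a sum of $5m/2+1$ terms lying in $[2\log(2\lambda),\,2\log(2-2\lambda)]$. This interval has length $O(\theta)$. Since $\Phi_\theta(q)\le\Phi_\theta(\widetilde q)$,
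$$\Phi_0(q)-\Phi_0(\widetilde q)=O(m\theta)=O(m^{-2}).\tag{6}$$

For $y,\widetilde y\in(0,18]$, we have
$$\log\widetilde y\le\log y+\frac{\widetilde y-y}{y}-\frac{(\widetilde y-y)^2}{648}.$$
By (5), this applies to the probe factors of $\Phi_0$ and to its chain factors with $i\ge2$. Apply ordinary concavity to the other factors, and use $\nabla\Phi_0(q)^\top(\widetilde q-q)\le0$. With $\xi_i=\widetilde\sigma_i-\sigma_i$ and $\xi_i'=\widetilde\sigma_i'-\sigma_i'$, (6) yields
$$\sum_{i=2}^m(\xi_{i-1}+\xi_i)^2+\sum_{i=1}^m(\xi_i+\xi_i')^2=O(m^{-2}).$$

By Cauchy–Schwarz, any two of the $2m$ numbers $|\xi_i|,|\xi_i'|$ differ by $O(m^{-1/2})$. One of them is at least $5/2$ by Steps 1 and 2. Hence all exceed $2$ when $n$ is large.

For large $n$, we also have $2m\ge n/5$ and $22/m^3\le12000/n^3$. Lemma 3 now gives the claim for $A_M(0)$ with $M$ sufficiently large. ∎

**Corollary 1 (Sharp orders).** *Let $1\le\nu\le\infty$. As $n\to\infty$, the supremum of $\|d\|_\nu$ over the VCS responses of all edges of all networks in $\mathcal A_n$ is $\Theta(n^{2+1/\nu})$. In particular, the worst-case edge importance is $\Theta(n^{5/2})$. The best constant in (3) is $\Theta(n^2)$.*

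*Proof:* The upper bounds follow from Theorem 1. Along the path of Theorem 2, the score moves by at least $(2/n)(n/5)^{1/\nu}$ in the $\ell_\nu$ norm. Its right derivative therefore has norm at least $n^2(n/5)^{1/\nu}/6000$ at some $\theta'\le1/6$. The response of the edge at that network is $1-\theta'$ times this derivative. Finally, the endpoints have $d_{\rm rel}=O(n^{-3})$, which proves the claim about (3). ∎

**Remark 2 (Relation to scaled Gramians).** Lemma 3 scales the Gramian mode by mode and passes to a limiting optimization problem. Umezu and Sato [9] use this idea for a growing horizon. Here the horizon is already infinite, and the limit separates stable modes from one another, as in classical multiple-time-scale analysis [10].

## V. Necessity of the hypotheses

We next show that none of the three hypotheses of Theorem 1 can simply be omitted.

**Proposition 1 (Unbounded edge importance at fixed size).**

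(a) *On the two-node cycle with unit weights and row-Laplacian dynamics, the VCS response of either edge satisfies $\|d\|_\infty=1/(4\alpha(2+\alpha))$.*

(b) *The AECS edge importance is unbounded on $\mathcal A_5$.*

(c) *For the acyclic fixed-diagonal models $A=-I+w_{21}E_{21}+w_{31}E_{31}$ with positive weights, weakened along $D=-w_{rs}E_{rs}$, the VCS edge importance is unbounded.*

*Proof:* See Appendix D. ∎

With the weight $0.2$ and leakage $0.002$ used in [1], rescaling part (a) gives an edge importance of about $17.6$. The largest value for the acyclic network in [1, Table I] is $0.0949$.

Part (b) complements [1, Prop. 1], which shows that the two criteria cannot be ordered system by system. Their worst cases on $\mathcal A_5$ are ordered: the VCS has a finite robustness constant, and the AECS has none.

## VI. Conclusion

For the VCS of acyclic row-Laplacian networks with positive leakage, the robustness constant of [1] can be made independent of the reference once perturbations are measured relatively. Its optimal order is $n^2$, and the worst-case edge importance has order $n^{5/2}$. No such uniform bound holds for general Laplacian networks, for the AECS, or for fixed-diagonal dynamics.

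These are worst-case results, and the absolute constants are not optimized. The lower bound uses widely separated weights, so the optimal order for comparable weights remains open. We also do not determine which individual graphs with cycles admit a weight-independent bound.

## Appendix A. Two network estimates and proof of Lemma 1

Acyclicity enters through the following estimates. Let $G=G(\omega)=(\mathrm i\omega I-A)^{-1}$ for $\omega\in\mathbb R$.

**Lemma 4.** *Let $A\in\mathcal A_n$.*

(i) *Every row of $\omega G(\omega)$ has Euclidean norm at most one.*

(ii) *For each $r$, the entries of $b(t)=a_re^{At}e_r$ are nonnegative and satisfy*
$$\int_0^\infty b_k(t)\,dt\le1,\qquad t\,b_k(t)\le\sqrt{n/(2\pi)}\quad(t\ge0).$$

*Proof:* (i) The rows $G_k$ satisfy
$$(\mathrm i\omega+a_k)G_k=e_k^\top+\sum_{j<k}w_{kj}G_j.$$
The two terms on the right are orthogonal because $G$ is lower triangular. By induction on $k$,
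$$(\omega^2+a_k^2)\|\omega G_k\|_2^2\le\omega^2+\ell_k^2\le\omega^2+a_k^2 .$$

(ii) We have $b_k=0$ for $k<r$ and $b_r(t)=a_re^{-a_rt}$. For $k>r$, $b_k$ is the convolution of $a_ke^{-a_kt}$ with $\sum_{j<k}(w_{kj}/a_k)b_j$. By induction, $b_k$ is a nonnegative combination, with total coefficient at most one, of densities of sums of at most $n$ independent exponential variables. This gives nonnegativity and the integral bound.

The sum of $j$ independent standard exponential variables has a gamma distribution and is independent of their proportions. A sum of $j$ independent exponentials with arbitrary rates is therefore a scale mixture of gamma variables of shape $j$. Since $\sup_t t\,h(t)$ is invariant under rescaling a density $h$, the density of such a sum satisfies
$$t\,h(t)\le\max_{\tau>0}\frac{\tau^je^{-\tau}}{(j-1)!}=\frac{j^{j+1}e^{-j}}{j!}\le\sqrt{\frac j{2\pi}}$$
by Stirling's inequality. ∎

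*Proof of Lemma 1:* Define a nonnegative lower triangular matrix $N$ by
$$N_{kj}=\frac2{a_k}(AW_jA^\top)_{kk}=\frac1{\pi a_k}\int_{\mathbb R}|(AG)_{kj}|^2\,d\omega ,$$
where the equality is Parseval's identity. Since $AG=\mathrm i\omega G-I$ and $G_{kk}=1/(\mathrm i\omega+a_k)$, Lemma 4(i) gives
$$\sum_{j<k}|(AG)_{kj}|^2\le1-\frac{\omega^2}{\omega^2+a_k^2}=\frac{a_k^2}{\omega^2+a_k^2}=|(AG)_{kk}|^2 .$$
Thus $N=I+S$, where $S\ge0$ is strictly lower triangular with row sums at most one. The matrix $K=(I-S)^{-1}$ is unit lower triangular and satisfies $K=I+SK$. By induction on the row, its entries lie in $[0,1]$.

Let $\varepsilon=\|z\|_H$, so that $-\varepsilon W\preceq Q(z)\preceq\varepsilon W$. Testing these inequalities on the rows of $A$ gives $|Nz|\le\varepsilon Np$. Hence $(I-S)|z|\le\varepsilon(I+S)p$, and
$$|z|\le\varepsilon K(I+S)p=\varepsilon(2K-I)p\le2\varepsilon\mathbf 1,$$
because $p\in\Delta$. ∎

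## Appendix B. Proof of Lemma 2

By linearity, it suffices to treat $D=a_re_rc^\top$ with $c=e_r-e_s$. We split $\rho^\top z$ into three terms and then bound each one.

### A. Removing a change of coordinates

With $b$ as in Lemma 4, define
$$T=\int_0^\infty e^{At}De^{At}\,dt=\int_0^\infty b(t)\,c^\top e^{At}\,dt,\qquad P=\int_0^\infty e^{A^\top t}Re^{At}\,dt .$$
Then $AT+TA=-D$, and $\operatorname{tr}(R\,\mathcal S(X))=\operatorname{tr}(PX)$ for every $X$.

The matrix $e^{At}$ is nonnegative with row sums at most one, so Lemma 4(ii) bounds the rows of $T$. Optimality of $p$ in the direction $e_k-p$ gives the Kiefer–Wolfowitz inequality [11], $P_{kk}=\operatorname{tr}(RW_k)\le n$. Since $P\succeq0$, we obtain
$$\sum_l|T_{kl}|\le2,\qquad|P_{kl}|\le n .\tag{7}$$

Write $Q=Q(z)$ and $Z=\operatorname{diag}(z)$. From $QA^\top=-AQ-Z$,
$$-A(TQ)-(TQ)A^\top=DQ+2TAQ+TZ .$$
With $U(z)=\mathcal S(2TAQ+TZ)$, it follows that
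$$Y(z)=TQ+QT^\top-U(z)-U(z)^\top .$$
Insert this identity, at both $z$ and $p$, into (1). The terms outside $U$ contribute $2\operatorname{tr}(RTQ)$ to each of the two traces, so they cancel. Hence
$$\rho^\top z=2\operatorname{tr}(PTZ)+4\operatorname{tr}(PTAQ)-2\operatorname{tr}\bigl(RU(p)RQ\bigr).\tag{8}$$

### B. Bounds on the three terms

*First term.* By (7) and Lemma 1,
$$|\operatorname{tr}(PTZ)|\le2n^2\|z\|_\infty\le4n^2\|z\|_H .\tag{9}$$

*Second term.* We have $|\operatorname{tr}(PTAQ)|\le\|J\|_{\rm F}\|z\|_H$, where
$$J=W^{1/2}PTAW^{1/2}=\int_0^\infty f(t)\gamma(t)^\top dt,$$
with $f(t)=W^{1/2}Pb(t)$ and $\gamma(t)^\top=c^\top Ae^{At}W^{1/2}$.

For a unit vector $\zeta$, drive $\dot x=Ax+\Lambda^{1/2}\eta$ from rest at $-\infty$ with $\eta(t)=\Lambda^{1/2}e^{-A^\top t}R^{1/2}\zeta$ for $t<0$ and $\eta(t)=0$ afterwards. This input has unit $L^2$ norm, and $x(0)=W^{1/2}\zeta$. Thus $c^\top\dot x(t)=\gamma(t)^\top\zeta$ for $t>0$.

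The transfer function from $\eta$ to $c^\top\dot x$ is $\mathrm i\omega c^\top G\Lambda^{1/2}$, whose norm is at most $2$ by Lemma 4(i). Therefore $\|\gamma^\top\zeta\|_{L^2}\le2$. Cauchy–Schwarz bounds the norm of the $k$th row of $J$ by $2\|f_k\|_{L^2}$, so $\|J\|_{\rm F}\le2\|f\|_{L^2}$.

Next, $e^{A\tau}We^{A^\top\tau}\preceq W$ gives $\|W^{1/2}e^{A^\top\tau}R^{1/2}\|_2\le1$ for $\tau\ge0$. Since $f(t)=\int_0^\infty W^{1/2}e^{A^\top\tau}R\,b(t+\tau)\,d\tau$,
$$\|f(t)\|_2\le\int_t^\infty\|R^{1/2}b(\tau)\|_2\,d\tau .$$
Hardy's inequality [12, Thm. 328] states that $\int_0^\infty(\int_t^\infty h)^2dt\le4\int_0^\infty t^2h(t)^2dt$ for $h\ge0$. It gives $\|f\|_{L^2}\le2\|tR^{1/2}b(t)\|_{L^2}$.

Finally, write
$$tR^{1/2}b(t)=\sum_k t\,b_k(t/2)\,R^{1/2}e^{At/2}e_k .$$
By Lemma 4(ii), $t\,b_k(t/2)\le\sqrt{2n/\pi}$. Also $\|R^{1/2}e^{At/2}e_k\|_{L^2}^2=2P_{kk}\le2n$. The sum therefore has $L^2$ norm at most $2n^2/\sqrt\pi$, and
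$$|\operatorname{tr}(PTAQ)|\le\frac{8}{\sqrt\pi}\,n^2\|z\|_H .\tag{10}$$

*Third term.* Parseval's identity gives $\mathcal S(X)=\frac1{2\pi}\int GXG^*d\omega$, and the Lyapunov equation gives $G\Lambda G^*=WG^*+GW$. Moreover, $\int GTAG\,d\omega=0$, because $(\mu I-A)^{-1}TA(\mu I-A)^{-1}$ is analytic for $\operatorname{Re}\mu\ge0$ and decays like $|\mu|^{-2}$. Consequently,
$$U(p)=\frac1{2\pi}\int_{\mathbb R}GF\Lambda G^*\,d\omega,\qquad F=T(2AG+I)=T(2\mathrm i\omega G-I).$$
By (7) and Lemma 4(i), every row of $F$ has Euclidean norm at most $6$.

The rows of $R^{1/2}G\Lambda^{1/2}$ are orthonormal in $L^2(d\omega/2\pi)$. The entries of $R^{1/2}U(p)R^{1/2}$ are their inner products with the rows of
$$R^{1/2}GF\Lambda^{1/2}=\sum_k(R^{1/2}Ge_k)(e_k^\top F\Lambda^{1/2}).$$
In this space, $R^{1/2}Ge_k$ has norm $\sqrt{P_{kk}}$. Bessel's inequality thus gives $\|R^{1/2}U(p)R^{1/2}\|_{\rm F}\le6\sum_k\sqrt{P_{kk}}\le6n^{3/2}$, and
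$$|\operatorname{tr}(RU(p)RQ)|\le6n^{3/2}\|z\|_H .\tag{11}$$

Combining (8)–(11) and using $n\ge2$, we obtain
$$|\rho^\top z|\le\Bigl(8+\frac{32}{\sqrt\pi}+\frac{12}{\sqrt2}\Bigr)n^2\|z\|_H\le35n^2\|z\|_H .\qquad∎$$

## Appendix C. Proof of Lemma 3

We first compute the limits of the left eigenvectors. For large $M$, the numbers $\ell_k$ are distinct. Hence $A_M(\theta)$ has a left eigenvector $v^k$ for the eigenvalue $-a_k$, with $v^k_k=1$, supported on $k$ and its ancestors. For the hub, $v^k=e_k$. For other $k$, the entry at an ancestor $j$ is determined, in reverse topological order, by
$$v_j^k=\frac{\ell_k}{\ell_j-\ell_k}\,\phi_j,\qquad\phi_j=\frac1{\ell_k}\sum_iv_i^kw_{ij}.$$

Regard $\phi_j$ as a flow entering $j$ against the direction of the edges. Node $k$ emits a unit flow, and an ancestor $j$ emits $\phi_j\ell_j/(\ell_j-\ell_k)$. Each emission is split among the parents in proportion to the edge weights. By induction, all flows converge as $M\to\infty$, and there are two cases.

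- If $j$ is *faster* than $k$, that is, $\ell_j/\ell_k\to\infty$, then $v_j^k\to0$ and $j$ passes on all its flow in the limit.
- If $j$ is *slower* than $k$, that is, $\ell_j/\ell_k\to0$, then $v_j^k\to-\lim\phi_j$ and $j$ passes on no flow in the limit.

Every ancestor of a leaf, chain node, or mixer is slower than that node. For these nodes, $v^k\to e_k-\sum_j(w_{kj}/\ell_k)e_j$. For a probe of level $i$, its mixer and the chain nodes beyond level $i$ are faster, while $u_i$ and $u_i'$ are slower. Thus $v^k\to e_k-\lambda_ke_{u_i}-(1-\lambda_k)e_{u_i'}$. In all cases, $(v^k)^\top\Lambda v^k\to y_k(p)$ uniformly in $p\in\Delta$.

The matrix $V$ with rows $(v^k)^\top$ is unit triangular in a topological order. The Lyapunov equation gives
$$\bigl(VQ(p)V^\top\bigr)_{kl}=\frac{(v^k)^\top\Lambda v^l}{a_k+a_l}.\tag{12}$$
Therefore
$$\Bigl(\prod_k2a_k\Bigr)\det Q(p)=\det\left[\frac{2\sqrt{a_ka_l}}{a_k+a_l}\,(v^k)^\top\Lambda v^l\right]_{k,l}\longrightarrow\prod_ky_k(p)$$
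uniformly on $\Delta$, because the off-diagonal coefficients tend to zero.

The linear map $p\mapsto y(p)$ is unit triangular, so $\sum_k\log y_k$ is strictly concave where it is finite. It has a unique maximizer on $\Delta$, and the VCS converges to it. By homogeneity, $n$ times this point is the unique maximizer of $\Phi_\theta$. ∎

## Appendix D. Proof of Proposition 1

*Part (a).* Let $w_{12}=t=1-\theta$ and $w_{21}=1$. The left eigenvectors $(1,t)$ and $(1,-1)$ have eigenvalues $-\alpha$ and $-(1+t+\alpha)$. As in (12), $\det Q(p)$ on $\Delta$ is a positive multiple of
$$p_1+t^2p_2-\kappa(p_1-tp_2)^2,\qquad\kappa=\frac{4\alpha(1+t+\alpha)}{(1+t+2\alpha)^2}.$$
For small $\theta$, the maximizer is
$$p_1=\frac{t+(1-t)/(2\kappa)}{1+t}.$$
Its derivative at $\theta=0$ is $(1/\kappa-1)/4=1/(4\alpha(2+\alpha))$.

For the other parts, note that a uniform bound on edge importance would, by (F1) and (F2), make the score uniformly Lipschitz in the logarithms of the positive weights. It therefore suffices to find a limit in which the score jumps under arbitrarily small relative changes of the weights.

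*Part (b).* Give each of the nodes $3,4,5$ an edge of weight $\lambda\in[1/2,1)$ from node 1 and an edge of weight $1-\lambda$ from node 2. The $3\times5$ matrix $C=[\,-\lambda\mathbf 1\ \ {-(1-\lambda)}\mathbf 1\ \ I\,]$ satisfies $CA=-(1+\alpha)C$, so $CWC^\top=C\Lambda C^\top/(2+2\alpha)$. Define
$$f_0(p)=2\operatorname{tr}\bigl((C\Lambda C^\top)^{-1}CC^\top\bigr),$$
with value $+\infty$ when the inverse does not exist. This is a continuous map from $\Delta$ to $(0,\infty]$.

Since $W^{-1}\succeq C^\top(CWC^\top)^{-1}C$, we have $\operatorname{tr}W^{-1}\ge f_0(p)$. Let $V$ have rows $e_1^\top,e_2^\top$ followed by $C$, and let $\Gamma=\operatorname{diag}(\sqrt{2a_k})$. By (12),
$$\Gamma VWV^\top\Gamma\to\operatorname{diag}(p_1,p_2,C\Lambda C^\top)\qquad(\alpha\downarrow0).$$
Hence $\operatorname{tr}W^{-1}\to f_0(p)$ for every entrywise positive $p$. These two facts imply that every cluster point of the AECS as $\alpha\downarrow0$ minimizes $f_0$.

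Now
$$C\Lambda C^\top=\operatorname{diag}(p_3,p_4,p_5)+\bigl(\lambda^2p_1+(1-\lambda)^2p_2\bigr)\mathbf 1\mathbf 1^\top .$$
If $\lambda>1/2$, moving allocation from node 2 to node 1 strictly decreases $f_0$ wherever it is finite. Thus $p_2^{\rm A}\to0$.

If $\lambda=1/2$, uniqueness and symmetry give $p^{\rm A}_1=p^{\rm A}_2$ and $p^{\rm A}_3=p^{\rm A}_4=p^{\rm A}_5$. On such allocations,
$$f_0=\frac4{p_3}+\frac{20}{3-5p_3},$$
which is minimized at $p_3=3/10$. Thus $p_2^{\rm A}\to1/20$, and the limiting score jumps at $\lambda=1/2$.

*Part (c).* Put $w_{21}=\beta$ and $w_{31}=t\beta$ with $0<t\le1$. Since $e^{A\tau}e_1=e^{-\tau}(1,\beta\tau,t\beta\tau)^\top$, direct integration gives
$$32\det Q(p)=4p_1p_2p_3+\beta^2p_1^2(t^2p_2+p_3).$$
As $\beta\to\infty$, every cluster point of the VCS maximizes $p_1^2(t^2p_2+p_3)$ on $\Delta$. The limit is $(2/3,0,1/3)$ for every $t<1$. For $t=1$, symmetry makes it $(2/3,1/6,1/6)$. ∎
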